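\documentclass[10pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\Sph}{\mathbb S}
\newcommand{\cA}{\mathcal A}
\newcommand{\cK}{\mathcal K}
\newcommand{\cV}{\mathcal V}
\newcommand{\br}[1]{\langle #1\rangle}

\title{\textbf{About $d/2$ Tied ReLUs Are Necessary and Sufficient\\ to Remove Spectral Bias}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Tying the ReLU neurons of a shallow network in groups of seven removes its spectral bias on an interval. Implicit neural representations, however, are defined on squares and cubes. We determine how large the groups must be in every dimension $d\ge2$. With fewer than $\lceil d/2\rceil+3$ ReLUs per group, no choice of weights removes the bias. With exactly that many, a redundant system does. Our main theorem is that one more ReLU makes the redundancy unnecessary: $L^2([0,1]^d)$ has a Riesz basis in which every element is a one-hidden-layer network with at most $\lceil d/2\rceil+4$ ReLUs. The Gram matrices of this basis have condition numbers bounded independently of the width. The basis approximates $H^s$ functions at the optimal rate for $s$ up to any prescribed value below $3/2$. Thresholding its coefficients approximates functions of finite variation norm with an exponent arbitrarily close to the optimal one for freely placed neurons. With larger groups, still of bounded size, the condition number can be brought arbitrarily close to one.
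\end{abstract}

\section{Introduction}

An implicit neural representation (INR) stores an image, a volume or a video as a network evaluated on coordinates in $\Omega=[0,1]^d$. The network must fit fine detail, and gradient descent on ReLU networks does this very slowly \citep{rahaman}. For shallow networks this \emph{spectral bias} can be traced to the Gram matrix of the neurons, whose condition number grows polynomially with the width \citep{zhang}.

\citet{shenouda} proposed to keep the ReLU $\sigma(t)=\max\{0,t\}$ and tie the neurons together. Seven tied ReLUs form a B-spline wavelet, and they proved that a dyadic system of these wavelets has condition number $\mathcal O(1)$. Their theorem concerns $d=1$. When $d\ge2$, a neuron is constant along hyperplanes, and no nonzero shallow ReLU network has compact support. The localization behind the univariate proof is therefore unavailable in the dimensions where INRs are used.

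We ask whether tying still works there, and how much of it is needed. Call a function
\begin{equation}
g(x)=\sum_{i=1}^{M}v_i\,\sigma(w_i\cdot x-b_i)
\end{equation}
an \emph{$M$-group}. Its parameters are arbitrary and may differ from one group to the next. A network built from $M$-groups $g_1,g_2,\dots$ has the form
\begin{equation}\label{eq:net}
f_a(x)=\sum_{k=1}^{K}a_k\,g_k(x),
\end{equation}
with one trainable weight per group. It is an ordinary ReLU network with one hidden layer of at most $MK$ neurons. The critical group size turns out to be
\[
M_d=\lceil d/2\rceil+3 .
\]
This paper proves the following.
\begin{enumerate}
\item \textbf{Small groups cannot remove the bias.} For any system of $M$-groups, some waves of frequency $R$ are learned at a relative rate of at most $\mathcal O(R^{2M-d-5})$. The bias can be removed if and only if $M\ge M_d$.
\item \textbf{A well-conditioned ReLU basis in every dimension.} There is a Riesz basis of $L^2(\Omega)$ made of $(M_d+1)$-groups. Five ReLUs per group suffice on the square and six on the cube in $\R^3$. Seven suffice for $d\le6$ and cannot suffice for $d\ge9$.
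\item \textbf{Approximation rates and the variation norm.} The same basis attains optimal Sobolev rates and nearly optimal rates on the ReLU variation space, although its hidden weights do not depend on the target.
\end{enumerate}

\section{Related Works}

The ill-conditioning of shallow ReLU networks was analyzed by \citet{hong} and \citet{zhang}; see \citet{liu} for recent work on bounded domains. \citet{bi} show that smooth localized activations can also be severely ill-conditioned in higher dimensions. These works study particular activations and placements of neurons. Our lower bound covers every placement and every way of tying. On the positive side, the univariate theorem of \citet{shenouda} rests on the wavelets of \citet{chui}.

The closest multivariate result is the Riesz basis of triangle waves of \citet{sv}, which extends a univariate basis of \citet{daubechies}. \citet{suv} studied it in Sobolev and Barron spaces, and \citet{antezana} found its optimal Riesz bounds. The number of ReLUs in an element of that basis tends to infinity with its frequency. To our knowledge, no Riesz basis of shallow ReLU networks of bounded size has been constructed on the cube for any $d\ge2$.

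\citet{candes} constructed frames of ridge functions whose profiles have about $d/2$ vanishing moments, and the frame in Theorem~\ref{thm:main} is a piecewise linear version of this idea. Such frames are redundant. The orthonormal ridgelets of \citet{donoho} are not redundant, but they are not finite sums of ridge functions. The variation norm and its description by the Radon transform are due to \citet{ongie} and \citet{parhi}, and $L^p$ versions are studied by \citet{he}.

Our proof borrows almost diagonal matrices from \citet{fj}, a Fourier construction of ridgelet frames similar to that of \citet{grohs}, and the decomposition method of \citet{pel}. We apply the last of these in a weighted analogue of the algebra of sparse matrices studied by \citet{manuilov}.

\section{The Group Size That Removes Spectral Bias}

Throughout, $d\ge2$. Suppose that we fit a target $f$ by gradient descent on $\frac12\|f-f_a\|_{L^2(\Omega)}^2$. The Hessian is the Gram matrix $\mathbf G_K=(\br{g_k,g_l})_{k,l\le K}$, whose condition number we denote by $\kappa(\mathbf G_K)$. A step of size $\eta$ multiplies the residual by $I-\eta\cK$, where
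\[
\cK u=\sum_k\br{u,g_k}\,g_k .
\]
An infinite system $(g_k)$ is a \emph{frame} if $cI\le\cK\le CI$ on $L^2(\Omega)$ for some $0<c\le C<\infty$. This says that all targets are learned at comparable rates, so there is no spectral bias. The system is a \emph{Riesz basis} if its span is dense and $cI\le\mathbf G_K\le CI$ for every $K$. This stronger property says that the networks \eqref{eq:net} are universal and that their training problems are well conditioned at every width. Every Riesz basis is a frame.

We begin with the obstruction. For a window $\chi$, let $u_\xi=|\xi|^{-2}\Delta(\chi e^{i\xi\cdot x})$. Up to sign and an error $\mathcal O(1/|\xi|)$, this is the windowed wave $\chi e^{i\xi\cdot x}$.

\begin{theorem}\label{thm:lower}
For each $d$ and $M$ there are a nonzero smooth $\chi$, supported inside $\Omega$, and a constant $C$ with the following property. Every finite or countable system of $M$-groups with bounded $\cK$ satisfies
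\begin{equation}\label{eq:lower}
R^{-d}\int_{R\le|\xi|\le2R}\br{\cK u_\xi,u_\xi}\,d\xi\le C\,R^{2M-d-5}\,\|\cK\|\qquad(R\ge1).
\end{equation}
If $M<M_d$, the left side tends to zero as $R\to\infty$, so the system is not a frame.
\end{theorem}

The proof is in Appendix~\ref{app:lower}. For $\eta\le1/\|\cK\|$ we have $\|(I-\eta\cK)^Tu\|^2\ge\|u\|^2-2T\eta\br{\cK u,u}$. Hence, starting from $a=0$, some wave of frequency about $R$ needs at least a constant times $R^{d+5-2M}$ steps before its error is halved. Each extra ReLU in a group lowers this exponent by two. Our main theorem shows that there is almost no other obstruction.

\begin{theorem}\label{thm:main}
For every $d\ge2$, the space $L^2([0,1]^d)$ has
\begin{enumerate}
\item[(a)] a frame of $M_d$-groups;
\item[(b)] a Riesz basis of $(M_d+1)$-groups, so that $\sup_K\kappa(\mathbf G_K)<\infty$;
\item[(c)] for each $\varepsilon>0$ and some $M=M(d,\varepsilon)$, a Riesz basis of $M$-groups with $\sup_K\kappa(\mathbf G_K)\le1+\varepsilon$.
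\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:main} and has three main steps. First, reflection in the faces of the cube gives a tight frame of ridge-like functions whose Gram matrix is close to a sparse matrix. Second, we remove the redundancy. Each scale has about $2^d$ times as many indices as the one before it, so the excess can be passed on to finer scales indefinitely. This yields an orthonormal basis, and a small perturbation of it gives (c). Third, we cut each group of (c) into short pieces and link the pieces through auxiliary ReLUs that are themselves basis elements. This gives (b).

The construction also applies to images sampled at pixels.

\begin{corollary}\label{cor:pixels}
There is an absolute constant $C$ such that, for every $n$, some system of at most $Cn^2$ four-ReLU groups has the following property. If $B$ is the matrix whose columns are their values at the pixel centres of an $n\times n$ grid, then $\kappa(BB^T)\le C$. Gradient descent from zero on the squared error, with step size $\|B\|^{-2}$, therefore fits every $n\times n$ image to relative error $\delta$ in $\lceil C\log(1/\delta)\rceil$ steps.
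\end{corollary}

The proof is in Appendix~\ref{app:pixels}.

\section{Variation Norm and Approximation Rates}

A well-conditioned basis is useful only if it approximates efficiently. Let $\|\cdot\|_\cV$ be the \emph{variation norm}, whose unit ball is the closed convex hull in $L^2(\Omega)$ of the neurons $\pm\sigma(\theta\cdot x-b)$ with $|\theta|=1$ and $|b|\le2\sqrt d$. Apart from charging for the affine part, this is the norm associated with weight decay. Write $a(f)=(a_k(f))_{k\ge1}$ for the coefficients of $f$ in a Riesz basis, and put
\[
\|a\|_{p,s}=\Big(\sum_{k\ge1}k^{sp/d}|a_k|^p\Big)^{1/p}.
\]
We denote the corresponding sequence space by $\ell^p_s$. The notation $X\lesssim Y$ means $X\le CY$ with $C$ depending only on fixed parameters, and $X\asymp Y$ means that this holds in both directions.

\begin{theorem}\label{thm:rates}
Fix $0<s_0<3/2$ and $1<p_0<2$. The bases in Theorem~\ref{thm:main}(b) and (c) can be chosen so that
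\begin{equation}\label{eq:direct}
\|a(f)\|_{2,s}\lesssim\|f\|_{H^s(\Omega)}\quad(0\le s\le s_0),\qquad\|a(f)\|_{p_0,s_0}\lesssim\|f\|_\cV .
\end{equation}
In (c), the group size then also depends on $s_0$ and $p_0$, and we have in addition
\begin{equation}\label{eq:inverse}
\|f\|_{H^s(\Omega)}\lesssim\|a(f)\|_{2,s}\quad(0\le s\le s_0),\qquad\|f\|_\cV\lesssim\|a(f)\|_{1,3/2}.
\end{equation}
\end{theorem}

The proof is also in Appendix~\ref{app:main}. By \eqref{eq:direct}, the first $K$ terms approximate $f$ in $L^2$ with error $\lesssim K^{-s/d}\|f\|_{H^s}$. This is the best order possible for any $K$-dimensional space.

For the variation norm, keep the first $K$ coefficients and the $K$ largest of the rest. The rest have $\ell^{p_0}$ norm $\lesssim K^{-s_0/d}\|f\|_\cV$. Removing the $K$ largest entries of a sequence $c$ leaves $\ell^2$ norm at most $K^{1/2-1/p_0}\|c\|_{p_0}$. The error is therefore
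\[
\lesssim K^{-(1/p_0-1/2+s_0/d)}\,\|f\|_\cV .
\]
As $p_0\to1$ and $s_0\to3/2$, the exponent tends to $\frac12+\frac3{2d}$. This is the sharp exponent for networks of bounded variation norm whose neurons are placed freely for each target \citep{siegel}.

\section{Conclusion}

Tying ReLUs removes the spectral bias of a shallow network in every dimension, and the required group size grows like $d/2$. The threshold is exactly $M_d$ for frames. For Riesz bases it is $M_d$ or $M_d+1$, and we have not decided which. The results are existence theorems about training the outer weights. We have not tracked how the constants depend on $d$, and the auxiliary ReLUs in Theorem~\ref{thm:main}(b) have weights that grow exponentially with their index. Finding a version with small explicit constants is a natural next step.

\appendix

\section{Proof of Theorem \ref{thm:lower}}\label{app:lower}

We show that finitely many fixed measurements of an $M$-group control all of its frequencies. After a translation and a dilation, $\Omega$ contains the ball of radius $2$ about the origin. Up to an additive constant, an $M$-group is $g=\sum_iv_i\sigma(\theta_i\cdot x-b_i)$ with $|\theta_i|=1$, so
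\[
\Delta g=\sum_iv_i\,\delta(\theta_i\cdot x-b_i).
\]

\paragraph{Step 1: Choosing a cylinder.}
For small $c>0$, no $M$ bands $\{e:|\theta_i\cdot e|<2c\}$ cover the sphere. Hence a fixed finite $c$-net of the sphere contains, for every $g$, a vector $e$ with $|\theta_i\cdot e|\ge c$ for all $i$. Write $x=y+te$ with $y\perp e$. The $i$th hyperplane is then the graph of an affine function $t=t_i(y)$ of slope at most $1/c$.

Fix $\chi_0,\dots,\chi_M\in C_c^\infty(-1,1)$, equal to $1$ on $[-\frac12,\frac12]$, whose transition sets $\{t:\chi_m(t)\notin\{0,1\}\}$ are at mutual distance more than $2\delta_0>0$. Put $r=\min\{c\delta_0,\frac12\}$. On the disc $|y|\le r$, the range of each $t_i$ is an interval of length at most $2\delta_0$, so it meets at most one transition set. We can therefore choose $m$ such that each $\chi_m(t_i(y))$ is identically $0$ or identically $1$ on the disc. Define
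\[
\mu_y=\sum_{i:\ \chi_m(t_i)=1}\frac{v_i}{|\theta_i\cdot e|}\,\delta_{t_i(y)} .
\]
On the cylinder $|y|<r$ we have $\chi_m(t)\Delta g=d\mu_y(t)\,dy$.

\paragraph{Step 2: Bounding the moments.}
For $0\le k<M$, the moment $P_k(y)=\int t^k\,d\mu_y(t)$ is a polynomial of degree less than $M$. Fix a nonzero smooth bump $\beta\ge0$ supported in $|y|<r$. A polynomial of degree less than $M$ is determined by its integrals against $\beta(y)y^\alpha$ with $|\alpha|<M$, and
\[
\int P_k(y)\beta(y)y^\alpha\,dy=\big\langle g,\ \Delta\big(\chi_m(t)\,t^k\beta(y)y^\alpha\big)\big\rangle .
\]
Let $F_1,\dots,F_J\in L^2(\Omega)$ be the Laplacians on the right, for all choices of $e,m,k,\alpha$. This list does not depend on $g$. With $L(g)^2=\sum_l\br{g,F_l}^2$, equivalence of norms in finite dimension gives $|P_k(y)|\lesssim L(g)$ for $|y|\le r$.

\paragraph{Step 3: Interpolation.}
Fix a nonzero smooth $\chi$ supported in $|x|<r$. For given $y$ and $\tau$, interpolate $t\mapsto\chi(y+te)e^{-i\tau t}$ at the atoms of $\mu_y$, of which there are at most $M$. A divided difference of order $k$ is bounded by the supremum of the $k$th derivative. By Newton's formula, the interpolating polynomial therefore has degree less than $M$ and coefficients $\lesssim(1+|\tau|)^{M-1}$. Step 2 gives
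\[
\Big|\int\chi(y+te)e^{-i\tau t}\,d\mu_y(t)\Big|\lesssim(1+|\tau|)^{M-1}L(g).
\]
The Fourier transform in $y$ of this integral is $\widehat{\chi\Delta g}$. Plancherel's theorem in $y$ and integration over $|\tau|\le2R$ give $\int_{|\xi|\le2R}|\widehat{\chi\Delta g}|^2\lesssim R^{2M-1}L(g)^2$. Consequently
\begin{equation}\label{eq:one}
R^{-d}\int_{R\le|\xi|\le2R}|\br{g,u_\xi}|^2\,d\xi\lesssim R^{2M-d-5}L(g)^2 .
\end{equation}

Since $\sum_kL(g_k)^2=\sum_l\br{\cK F_l,F_l}\lesssim\|\cK\|$, summing \eqref{eq:one} over the system proves \eqref{eq:lower}. If $M<M_d$, then $2M-d-5\le0$. For each fixed $g_k$, the left side of \eqref{eq:one} tends to zero by the Riemann--Lebesgue lemma. By dominated convergence, so does the sum over $k$. Since $\|u_\xi\|\to\|\chi\|>0$, no inequality $\cK\ge cI$ with $c>0$ can hold.\qed

\section{Proof of Theorems \ref{thm:main} and \ref{thm:rates}}\label{app:main}

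Rescale so that $\Omega=[0,\pi]^d$, and let $\mathcal B$ be an open ball about the origin containing $[-2\pi,2\pi]^d$. Put
\[
\nu=\lceil d/2\rceil=M_d-3,\qquad N=d+4,\qquad\br t=(1+|t|^2)^{1/2},\qquad\hat f(\xi)=\int f(x)e^{-i\xi\cdot x}dx .
\]
We write $p'$ for the exponent conjugate to $p$. We use three classical facts.
\begin{enumerate}
\item[(F1)] There are real Schwartz functions $\psi,\phi$, with $\hat\psi$ supported in $2\le|\tau|\le9$ and $\hat\phi$ in $|\tau|\le9$, with the following property. For every $k_0\in\Z$, the functions $2^{k_0/2}\phi(2^{k_0}t-l)$ and $2^{k/2}\psi(2^kt-l)$, for $k\ge k_0$ and $l\in\Z$, form an orthonormal basis of $L^2(\R)$ \citep{meyer}.
\item[(F2)] The Hilbert transform is bounded on $L^p(\R,\br a^\gamma da)$ if $1<p<\infty$ and $-1<\gamma<p-1$ \citep{hmw}.
\item[(F3)] The extension that is even and $2\pi$-periodic in each variable is bounded from $H^s(\Omega)$ to $H^s(\R^d/2\pi\Z^d)$ for $0\le s<3/2$. For $s\le1$ this follows by interpolation. For $s>1$ it follows by applying to the derivatives the boundedness of extension by zero on $H^{s-1}$ \citep{lm}.
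\end{enumerate}

\subsection{Ridge Molecules}

A \emph{molecule} of level $j\ge0$ and centre $(\theta,b)\in\Sph^{d-1}\times\R$ is a function
\[
m(x)=2^{j/2}\int A(\tau,x)\,e^{i2^j\tau(\theta\cdot x-b)}\,d\tau,\qquad x\in\mathcal B .
\]
The amplitude $A$ is smooth and supported in $C_0^{-1}\le|\tau|\le C_0$, or in $|\tau|\le C_0$ if $j=0$. Here $C_0$ is a large constant depending only on $d$. The \emph{size} of $m$ is $\|A\|_{C^{4N+3}}$. Any smooth $f$ on $\mathcal B$ is a molecule of level $0$, centre $(e_1,0)$ and size $\lesssim\|f\|_{C^{4N+3}}$: take $A$ to be $e^{-i\tau x_1}f(x)$ times a bump in $\tau$ of integral one.

A \emph{$j$-cell} is a nonempty intersection of $\Sph^{d-1}\times\R$ with a dyadic cube of side $2^{-j}$. A family of centres, each with a level, is \emph{spread} if every $j$-cell contains a uniformly bounded number of centres of level $j$. The distance between two centres is $\rho=\min_\pm|(\theta,b)\pm(\theta',b')|$.

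\begin{lemma}\label{lem:ao}
Let $\chi\in C_c^\infty(\mathcal B)$. If $m,m'$ are molecules of levels $j,j'$ and sizes at most one, then
\[
\Big|\int\chi\,m\,m'\Big|\lesssim2^{-N|j-j'|}\big(1+2^{\min(j,j')}\rho\big)^{-N}.
\]
\end{lemma}

\begin{proof}
Assume $j\ge j'$ and, after changing the sign of one centre, $\theta\cdot\theta'\ge0$. Put $\alpha=|\theta-\theta'|$. For fixed $\tau,\tau'$, integration by parts bounds the $x$-integral by a multiple of $\br{2^j\tau\theta+2^{j'}\tau'\theta'}^{-4N-2}$. On the supports of the amplitudes, this bracket is $\gtrsim2^{j-j'}+2^j\alpha$. Its inverse square has $\tau$-integral $\lesssim2^{-j}$. Hence
\[
\Big|\int\chi\,m\,m'\Big|\lesssim(2^{j-j'}+2^j\alpha)^{-4N}.
\]
This suffices if $|b-b'|\le2\alpha\sup_{\mathcal B}|x|$. Otherwise $|\theta\cdot x-b|+|\theta'\cdot x-b'|\ge|b-b'|/2$ on $\mathcal B$. Integration by parts in $\tau$ gives $|m(x)|\lesssim2^{j/2}\br{2^j(\theta\cdot x-b)}^{-4N-2}$, and likewise for $m'$. By Cauchy--Schwarz, the integral is then also $\lesssim\br{2^{j'}(b-b')}^{-4N}$. Take the geometric mean of the two bounds.
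\end{proof}

Counting cells shows that, for a fixed centre of level $j$,
\begin{equation}\label{eq:schur}
\sum_{j'\text{-cells}}\ \sup_{\text{cell}}\ 2^{-N|j-j'|}\big(1+2^{\min(j,j')}\rho\big)^{-N}\lesssim2^{-4|j-j'|}.
\end{equation}
The proof of Lemma~\ref{lem:ao} used only $4N+2$ derivatives of the amplitudes. That lemma and the next therefore also hold with $2^{-j}\partial_im$ in place of $m$, and likewise for $m'$.

\subsection{Cutting Off at the Faces of the Cube}

A \emph{packet} of level $j$ is a sum $F$ of molecules of level $j$ with summable sizes. For a given such representation, add the sizes of the molecules centred in each $j$-cell, and let $[F]_p$ be the $\ell^p$ norm of these totals. The next lemma replaces the smooth cutoff of Lemma~\ref{lem:ao} by the indicator of $\Omega$.

\begin{lemma}\label{lem:cut}
Let $1<p\le2$ and $|s|<1/2$. If $F,F'$ are packets of levels $j,j'$, then
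\[
\Big|\int_\Omega FF'\Big|\lesssim2^{s(j-j')}\,[F]_p\,[F']_{p'} .
\]
\end{lemma}

\begin{proof}
We may assume that both sums are finite. For $f\in C_c^\infty$, any $1<p<\infty$, and $\beta=s-\frac12+\frac dp$, define
\[
R_\beta f(\theta,b)=\int|\tau|^\beta\hat f(\tau\theta)e^{i\tau b}\,d\tau,\qquad|f|_{p,s}=\|R_\beta f\|_{L^p(\Sph^{d-1}\times\R)} .
\]
Thus $R_\beta f$ is a fractional derivative of the Radon transform. Fix $\chi\in C_c^\infty(\mathcal B)$ equal to $1$ on $\Omega$.

\emph{Step 1: $|\int ff'|\lesssim|f|_{p,s}|f'|_{p',-s}$ for $p\le2$.}
The two exponents satisfy $\beta+\beta'=d-1$. Plancherel's theorem in polar coordinates shows that $\int ff'$ is a constant multiple of $\iint R_\beta f\,R_{\beta'}f'$. Fubini's theorem applies because $\beta'>-1$, and because $\beta>0$ makes $R_\beta f$ integrable. Now use H\"older's inequality.

\emph{Step 2: $|\chi F|_{p,s}\lesssim2^{js}[F]_p$ for $1<p<\infty$.}
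Split the $\tau$-integral by a smooth dyadic partition of unity. For $k\ge1$, the piece with $|\tau|\asymp2^k$ equals $2^{k(\beta+1/2)}\int\chi Fm$, where $m$ is a molecule of level $k$, centre $(\theta,b)$ and bounded size. A $k$-cell has measure $\lesssim2^{-kd}$. By Lemma~\ref{lem:ao}, \eqref{eq:schur} and Schur's test, this piece has $L^p$ norm $\lesssim2^{ks}2^{-4|j-k|}[F]_p$.

The piece with $|\tau|\lesssim1$ is the integral of $\chi F$ against a function whose derivatives of each order are $\lesssim\br b^{-1-\beta}$ on $\mathcal B$. Viewing that function as a molecule of level $0$, we bound the piece by a multiple of $\br b^{-1-\beta}2^{-4j}[F]_p$. This lies in $L^p$ because $(1+\beta)p>d$. Summing over $k$ proves the claim.

\emph{Step 3: $|H(x_i)f|_{p,s}\lesssim|f|_{p,s}$, uniformly over smooth monotone $H$ with limits $0$ and $1$.}
Take $i=1$. Write $\theta=(a,\omega)/\br a$ and $b=t/\br a$, with $a,t\in\R$ and $\omega\in\Sph^{d-2}$. Then $d\theta\,db=\br a^{-d-1}da\,d\omega\,dt$, and rescaling $\tau$ gives
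\[
|f|_{p,s}^p=\iiint|G_\omega(a,t)|^p\,\br a^{p(s+1/2)-1}\,da\,dt\,d\omega,\qquad
G_\omega(a,t)=\int|\tau|^\beta\hat f(\tau a,\tau\omega)e^{i\tau t}\,d\tau .
\]
The exponent of the weight lies in $(-1,p-1)$.

Insert in the last integral a factor $c(\tau/R)-c(R\tau)$, where $c\in C_c^\infty$ equals $1$ near $0$. This convolves $G_\omega$ in $t$ with a kernel of uniformly bounded $L^1$ norm, and it puts $G_\omega$ in $L^2(da\,dt)$. The values of $f$ at $x_1$ contribute the frequency $-\tau x_1$ in the variable $a$. Multiplying $f$ by $1_{\{x_1>0\}}$ therefore keeps exactly those frequencies in $(a,t)$ whose two components have opposite signs. That is, it applies $\frac12(I+\mathcal H_a\mathcal H_t)$, where $\mathcal H$ denotes the Hilbert transform. By (F2), this operator is bounded in the weighted norm.

Translating $f$ only shifts $t$ for each $a$, so the same bound holds for $1_{\{x_1>y\}}$ and $1_{\{x_1<y\}}$. The function $H$ is an average of such indicators. Minkowski's inequality, followed by Fatou's lemma as $R\to\infty$, proves the claim.

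Finally, $1_\Omega$ is almost everywhere a limit of products of $2d$ such functions $H$. Apply Step 1 to this product times $\chi F$ and to $\chi F'$. Then use Steps 3 and 2, and pass to the limit.
\end{proof}

\subsection{A Tight Frame}

For $r=1,\dots,d$, choose smooth real even functions $V_r$ supported in $\{\frac12<|\xi|<2,\ |\xi_r|>|\xi|/(2d)\}$, such that $\sum_{j\ge0}\sum_rV_r(2^{-j}\xi)^2=1$ for $|\xi|\ge1$. Choose a real $v\in C_c^\infty(-1,1)$ with $\sum_{l\in\Z}v(t-l)^2=1$.

For $j\ge0$ put $L=2^{j+2}$. An index of level $j$ is $\lambda=(j,r,\alpha,k)$, where $\alpha\in\Z^d$, $\alpha_r=0$, $|\alpha|_\infty\le2dL$ and $k\in\{0,\dots,L-1\}$. With $x_\lambda=2\pi ke_r/L$, define the real periodic function
\[
E_\lambda(x)=(2\pi)^{-d/2}L^{-1/2}\sum_{\xi\in\Z^d}W_\lambda(\xi)e^{i\xi\cdot(x-x_\lambda)},\qquad
W_\lambda(\xi)=V_r(2^{-j}\xi)\prod_{i\ne r}v\Big(\frac{L\xi_i}{\xi_r}-\alpha_i\Big).
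\]
On the support of $W_\lambda$ we have $|\xi_r|<L/2$. Two points of this support with the same $\xi_r$ differ by less than $1$ in every coordinate. Hence $\xi\mapsto\xi_r\bmod L$ is injective on its lattice points. If $f_\xi$ are the orthonormal Fourier coefficients of a periodic $f$, it follows that
\begin{equation}\label{eq:parseval}
\sum_{k=0}^{L-1}|\br{f,E_\lambda}|^2=\sum_\xi W_\lambda(\xi)^2|f_\xi|^2 .
\end{equation}
Add the normalized constant function at level $0$. The $E_\lambda$ then form a Parseval frame on the torus. Applying this to even functions shows that
\[
\varphi_\lambda(x)=2^{-d/2}\sum_{\epsilon\in\{\pm1\}^d}E_\lambda(\epsilon_1x_1,\dots,\epsilon_dx_d)
\]
is a Parseval frame of $L^2(\Omega)$. Write $\Phi a=\sum a_\lambda\varphi_\lambda$. Then $\Phi^*$ is an isometry, and $P=\Phi^*\Phi$ is an orthogonal projection.

There are $\asymp2^{jd}$ indices of level $j$. We enumerate them in order of level, so that an index $n$ of level $j$ satisfies $n\asymp2^{jd}$. By \eqref{eq:parseval} and (F3),
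\begin{equation}\label{eq:sob}
\|\Phi^*f\|_{2,s}\asymp\|f\|_{H^s(\Omega)}\qquad(0\le s<3/2).
\end{equation}

Next apply Poisson summation and substitute $\xi=2^j\tau w(u)$, where $w(u)=e_r+(\alpha+u)/L$ and $u_r=0$. This gives $E_\lambda=\sum_{\gamma\in\Z^d}m_{\lambda,\gamma}$, with
\begin{equation}\label{eq:poisson}
m_{\lambda,\gamma}(x)=c_d\,2^{j/2}\int_{[-1,1]^{d-1}}\int V_r(\tau w(u))\,|\tau|^{d-1}\prod_{i\ne r}v(u_i)\;e^{i2^j\tau w(u)\cdot(x-x_\lambda+2\pi\gamma)}\,d\tau\,du .
\end{equation}
This is a molecule with centre $\theta=w(0)/|w(0)|$, $b=\theta\cdot(x_\lambda-2\pi\gamma)$. The remaining factor $e^{i\tau u\cdot(x+2\pi\gamma)/4}$ of the exponential goes into the amplitude. For each $\gamma$ the centres are spread, uniformly in $\gamma$. Indeed, for fixed $j$ and $r$, distinct $\alpha$ give directions $\gtrsim2^{-j}$ apart, and for fixed $\alpha$, distinct $k$ give offsets $\gtrsim2^{-j}$ apart.

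The size of $m_{\lambda,\gamma}$ can be taken $\lesssim\br\gamma^{-d-1}$. To see this, let $\gamma'$ be $\gamma$ without its $r$th coordinate. Integration by parts in $u$ gains any power of $\br{\gamma'}^{-1}$. If $|\gamma_r|\ge C\br{\gamma'}$ with $C$ large, then $|\theta\cdot x-b|\gtrsim|\gamma_r|$ on $\mathcal B$. In that case, integrate by parts in $\tau$ and absorb the powers of $(2^j(\theta\cdot x-b))^{-1}$ into the amplitude. This gains any power of $|\gamma_r|^{-1}$.

Sign changes of the coordinates preserve these properties. In particular, a sum $\sum a_\lambda\varphi_\lambda$ over one level is a packet with $[\,\cdot\,]_p\lesssim\|a\|_p$ for every $p\ge1$.

\begin{lemma}\label{lem:packets}
Let $1<p\le2$ and $-\frac12<s<\frac32$. If $F_j$ is a packet of level $j$ and $\sum_jF_j$ converges in $L^2(\Omega)$, then
\[
\Big\|\Phi^*\sum_jF_j\Big\|_{p,s}\lesssim\Big(\sum_j2^{jsp}[F_j]_p^p\Big)^{1/p}.
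\]
\end{lemma}

\begin{proof}
We claim that the part of $\Phi^*F_j$ at level $j'$ has $\ell^p$ norm $\lesssim2^{s(j-j')}[F_j]_p$ throughout this range of $s$. For $|s|<1/2$, this is Lemma~\ref{lem:cut} and duality. That also settles $j'\le j$ for all larger $s$.

For $j'>j$, let $\varphi_\lambda^\sharp=2^{2j'}(-\Delta)^{-1}\varphi_\lambda$ on the torus. This function is given by the same formulas with $V_r(\xi)/|\xi|^2$ in place of $V_r$. It is even and periodic in each variable, so its normal derivative vanishes on $\partial\Omega$. Green's formula gives
\[
\int_\Omega F_j\varphi_\lambda=2^{j-j'}\sum_i\int_\Omega(2^{-j}\partial_iF_j)(2^{-j'}\partial_i\varphi^\sharp_\lambda).
\]
Lemma~\ref{lem:cut} now proves the claim for $\frac12<s<\frac32$, and hence for smaller $s$ as well.

Apply the claim with $s\pm\delta$ for a small $\delta>0$. After weighting by $2^{j's}$, the contribution of $F_j$ at level $j'$ is $\lesssim2^{-\delta|j-j'|}2^{js}[F_j]_p$. Young's inequality finishes the proof.
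\end{proof}

\subsection{Removing the Redundancy}

For a matrix indexed by the positive integers, let $\|A\|_\cA$ be the supremum of the row and column sums of
\[
|A_{mn}|\max\{m/n,\,n/m\}^{2/d}.
\]
Call $A$ \emph{sparse} if this norm is finite and the number of nonzero entries in each row and column is uniformly bounded. Let $\cA$ be the closure of the sparse matrices. It is a Banach algebra closed under adjoints. By Schur's test, $\|A\|_\cA$ bounds the operator norm on $\ell^p_s$ for $|s|\le2$.

If the indices have levels with $n\asymp2^{jd}$, the weight $2^{2|j-j'|}$ gives an equivalent algebra norm. Consider two families of molecules indexed in this way, with bounded sizes and spread centres. Then the matrix $(\int\chi m_\lambda m'_\mu)$ lies in $\cA$. Indeed, keeping only the entries with $|j-j'|<D$ and $2^{\min(j,j')}\rho<D$ leaves a sparse matrix. By Lemma~\ref{lem:ao} and the count behind \eqref{eq:schur}, the norm of the remainder tends to zero as $D\to\infty$.

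\begin{lemma}\label{lem:swindle}
There is a real matrix $U\in\cA$ with $U^*U=I$ and $UU^*=P$.
\end{lemma}

\begin{proof}
\emph{Step 1: $P\in\cA$.}
Choose $\chi\in C_c^\infty(\mathcal B)$ whose translates by $2\pi\Z^d$ sum to one. By symmetry and periodicity, $P_{\lambda\mu}=2^{-d}\int\chi\varphi_\lambda\varphi_\mu$. Expanding both factors by \eqref{eq:poisson} writes $P$ as an absolutely convergent series in $\cA$.

\emph{Step 2: There is $Z\in\cA$ with $Z^*Z=I$ and $PZ=Z$.}
Let $x_0$ be the centre of $\Omega$. Let $\chi_0$ be smooth, supported in the interior of $\Omega$, and equal to $1$ on the unit ball about $x_0$. Fix a large integer $D$. For each $j\in\{D,2D,\dots\}$, choose a maximal set of centres with $|\theta\cdot x_0-b|\le\frac12$ and mutual distances $\rho\ge D2^{-j}$. There are $\asymp(2^j/D)^d$ of them. Enumeration by level therefore gives $n\asymp2^{jd}$, with constants depending on $D$.

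The functions $\chi_0(x)2^{j/2}\psi(2^j(\theta\cdot x-b))$ have $L^2$ norm $\asymp1$, uniformly in large $D$. Normalize them, and let the columns of $Y$ be their images under $\Phi^*$. Then $Y\in\cA$ and $PY=Y$, and $Y^*Y$ is their Gram matrix. All its off-diagonal entries have $|j-j'|\ge D$ or $2^{\min(j,j')}\rho\ge D$. For large $D$, the matrix $Y^*Y-I$ thus has norm less than $\frac12$ with the weight $2^{2|j-j'|}$. The binomial series gives $(Y^*Y)^{-1/2}\in\cA$. Put $Z=Y(Y^*Y)^{-1/2}$.

\emph{Step 3: The decomposition method.}
Define isometries of $\ell^2$ by $S_ke_n=e_{2^k(2n-1)}$ for $k\ge0$, and $Qe_n=e_{2n}$. Then $S_0,Q\in\cA$, $QS_k=S_{k+1}$ and $S_0S_0^*+QQ^*=I$. The ranges of the $S_k$ partition the coordinates. The map $A\mapsto\sum_kS_kAS_k^*$ preserves sparsity and changes ratios of indices by at most a factor of two. Hence the projection $P_\infty=\sum_kS_kPS_k^*$ lies in $\cA$, and
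\[
QP_\infty Q^*=P_\infty-S_0PS_0^* .
\]
Define four elements of $\cA$:
\[
X_1=S_0P,\qquad T_1=QP_\infty+I-P_\infty,\qquad X_2=P-ZZ^*+ZS_0Z^*,\qquad T_2=ZQ .
\]
For $i=1,2$, direct multiplication gives $X_i^*X_i=P$, $T_i^*T_i=I$ and $X_i^*T_i=0$. It also gives
\[
X_1X_1^*+T_1T_1^*=I,\qquad X_2X_2^*+T_2T_2^*=P .
\]
Therefore $U=X_2X_1^*+T_2T_1^*$ satisfies $U^*U=I$ and $UU^*=P$.
\end{proof}

It follows that $U^*\Phi^*$ is a unitary map from $L^2(\Omega)$ onto $\ell^2$.

\subsection{Replacing Molecules by ReLUs}

Fix $s_1$ with $\max\{s_0,\frac54\}<s_1<\frac32$. From now on, $p\in\{p_0,2\}$ and $-\frac14\le s\le s_1$, and the estimates are uniform in this range. We first extend Lemma~\ref{lem:packets} to ridge functions with kinks.

\begin{lemma}\label{lem:rough}
Let the centres $(\theta_\lambda,b_\lambda)$ be spread, and let $0<\epsilon\le1$. Suppose that each $\eta_\lambda:\R\to\R$ has a measure as its second derivative, and that
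\[
\int t^i\eta_\lambda(t)\,dt=0\ \ (0\le i<\nu),\qquad|\eta_\lambda(t)|\le\epsilon\br t^{-N},\qquad|\eta_\lambda''|([t,t+1])\le\br t^{-N}.
\]
Put $f_\lambda(x)=2^{j/2}\eta_\lambda(2^j(\theta_\lambda\cdot x-b_\lambda))$, where $j$ is the level of $\lambda$. Then $a\mapsto\Phi^*\sum a_\lambda f_\lambda$ is bounded on $\ell^p_s$, by a quantity that tends to zero with $\epsilon$.
\end{lemma}

\begin{proof}
Let $a$ be finitely supported. Expand $\eta_\lambda$ in the basis (F1) with $k_0=-j$, and call the coefficients $c_{kl}$. The corresponding term of $f_\lambda$ is a molecule of level $j+k$, centre $(\theta_\lambda,b_\lambda+2^{-j-k}l)$ and size $\lesssim|c_{kl}|$.

For $k>0$, estimating directly or after two integrations by parts gives
\[
\sum_{l:\ m\le2^{-k}l<m+1}|c_{kl}|\lesssim\omega_k\br m^{-2}\quad(m\in\Z),\qquad\omega_k=\min\{\epsilon2^{k/2},\,2^{-3k/2}\}.
\]
For $k\le0$, Taylor's formula and the vanishing moments give $|c_{kl}|\lesssim\epsilon2^{k(\nu+1/2)}\br l^{-2}$. This also holds for the coefficients of $\phi$.

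Let $a^{(j)}$ be the part of $a$ at level $j$, and collect the terms with given $j$ and $k$ into a packet $F_{j,k}$ of level $j+k$. If $k>0$, then for each $m$ the molecules coming from $\lambda$ are centred within $2^{-j}$ of $(\theta_\lambda,b_\lambda+2^{-j}m)$. Subdividing cells does not increase $[\,\cdot\,]_p$, so $[F_{j,k}]_p\lesssim\omega_k\|a^{(j)}\|_p$. If $k\le0$, then for each $l$ a $(j+k)$-cell receives $\lesssim2^{-kd}$ molecules. By H\"older's inequality and $\nu\ge d/2\ge d/p'$,
\[
[F_{j,k}]_p\lesssim\epsilon\,2^{k(\nu+1/2-d/p')}\|a^{(j)}\|_p\le\epsilon\,2^{k/2}\|a^{(j)}\|_p .
\]
Lemma~\ref{lem:packets} now bounds the operator norm by a multiple of
\[
\sum_{k>0}2^{ks}\omega_k+\epsilon\sum_{k\le0}2^{k(s+1/2)} .
\]
This is finite, and it tends to zero with $\epsilon$ by dominated convergence.
\end{proof}

Let $D_hf(t)=(f(t)-f(t-h))/h$, and define
\[
\zeta(t)=D_1^{\nu+2}\sigma(t)=\sum_{i=0}^{\nu+2}(-1)^i\binom{\nu+2}{i}\sigma(t-i).
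\]
Since $D_1^2\sigma$ is a hat function, $\zeta$ has compact support and $\nu$ vanishing moments. It consists of $\nu+3=M_d$ ReLUs. An \emph{atom} is a constant or a multiple of $\zeta(w\cdot x-b)$. Every atom is an $M_d$-group. A sequence of functions $(f_n)$ is \emph{stable} if $a\mapsto\Phi^*\sum a_nf_n$ is bounded on all the spaces $\ell^p_s$ under consideration.

\begin{lemma}\label{lem:relu}
For every $\delta>0$ there are finitely many stable sequences of atoms whose termwise sum $(\tilde\varphi_\lambda)$ has the following properties. With $\tilde\Phi a=\sum a_\lambda\tilde\varphi_\lambda$, the operator $\Phi^*(\tilde\Phi-\Phi)$ has norm at most $\delta$ on each $\ell^p_s$. Moreover, $\|\tilde\varphi_\lambda\|_\cV\lesssim2^{3j/2}$ at level $j$.
\end{lemma}

\begin{proof}
Keep the constant function unchanged. For the other indices, we make three successive approximations.

First, discard the terms of \eqref{eq:poisson} with $|\gamma|$ large. Second, in each remaining term, replace the $u$-integral by a fine Riemann sum with the same nodes for all $\lambda$. For bounded $\gamma$, the amplitude under the $u$-integral has derivatives bounded uniformly in $\lambda$. Both errors are therefore sums of molecules with spread centres and arbitrarily small total size. By Lemma~\ref{lem:packets}, they contribute at most $\delta/2$.

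What remains of $\varphi_\lambda$ is a sum of a fixed number of ridge functions $2^{j/2}\eta(2^j(\theta\cdot x-b))$. Their centres are within $\mathcal O(2^{-j})$ of the earlier ones, so they are spread. The profiles $\eta$ are real and form a bounded set of Schwartz functions, with Fourier transforms supported in a fixed annulus.

Third, we approximate these profiles. For small $h$, division on the Fourier side gives $\eta=D_h^\nu\eta_h$, with $\eta_h$ bounded in the Schwartz class. Let $c\in C_c^\infty$ equal $1$ near $0$, and let $I_h$ denote piecewise linear interpolation on $h\Z$. Put
\[
\tilde\eta=I_hD_h^\nu\big(c(h\,\cdot)\,\eta_h\big).
\]
Since $I_h$ commutes with $D_h$, this is a combination of $\mathcal O(h^{-2})$ functions $\zeta(t/h-l)$, with coefficients $\mathcal O(h^{-\nu})$. The difference $\eta-\tilde\eta$ has $\nu$ vanishing moments and is $\mathcal O(h\br t^{-N})$. Its second derivative has mass $\mathcal O(\br t^{-N})$ on $[t,t+1]$, uniformly in $h$. By Lemma~\ref{lem:rough}, this error contributes at most $\delta/2$ when $h$ is small.

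Fix such an $h$. The same lemma shows that each of the resulting finitely many sequences of atoms is stable. An atom of level $j$ either vanishes on $\Omega$, or consists of ReLUs with bounded offsets and slopes $\lesssim2^{3j/2}$. This gives the bound on the variation norm.
\end{proof}

\paragraph{The nearly orthonormal basis.}
Choose a real sparse matrix $S$ close to $U$ in $\cA$, and then apply Lemma~\ref{lem:relu} with a small $\delta$. Define
\[
g_n=\sum_\lambda S_{\lambda n}\tilde\varphi_\lambda,\qquad
T=U^*\Phi^*\tilde\Phi S=I+U^*(S-U)+U^*\Phi^*(\tilde\Phi-\Phi)S .
\]
The norm of $T-I$ on every $\ell^p_s$ is as small as we wish. The unitary map $U^*\Phi^*$ sends $g_n$ to $Te_n$. Hence $(g_n)$ is a Riesz basis with Gram matrix $T^*T$. Since $S$ is sparse, there is a fixed $q$ such that
\begin{equation}\label{eq:atoms}
g_n=f_{n,1}+\dots+f_{n,q},
\end{equation}
where the $f_{n,i}$ are atoms, possibly zero. This proves Theorem~\ref{thm:main}(c).

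Split $S$ into finitely many matrices with at most one nonzero entry per column, each bounded on $\ell^p_s$. Combining these with the sequences of Lemma~\ref{lem:relu}, we may take each $(f_{n,i})_n$ in \eqref{eq:atoms} to be stable. Stability on $\ell^2$ gives an upper frame bound for the system of all $f_{n,i}$. The lower bound follows from $\sum_n\br{f,g_n}^2\le q\sum_{n,i}\br{f,f_{n,i}}^2$. This proves Theorem~\ref{thm:main}(a).

The coefficients of $f$ in the basis $(g_n)$ are $a(f)=T^{-1}U^*\Phi^*f$, and $\Phi^*f=UTa(f)$. Therefore
\begin{equation}\label{eq:equiv}
\|a(f)\|_{p,s}\asymp\|\Phi^*f\|_{p,s}.
\end{equation}
With \eqref{eq:sob}, this gives both Sobolev estimates of Theorem~\ref{thm:rates}.

Each neuron in the definition of $\|\cdot\|_\cV$ agrees on $\Omega$ with a ridge function whose profile is piecewise linear, has compact support and has $\nu$ vanishing moments. To obtain it, change the profile outside the range of $\theta\cdot x$ on $\Omega$; this can be done with uniform bounds. Apply Lemma~\ref{lem:rough} to this one function at level $0$. Convexity and Fatou's lemma then give
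\begin{equation}\label{eq:var}
\|\Phi^*f\|_{p,s}\lesssim\|f\|_\cV .
\end{equation}
Finally, $S\in\cA$ and Lemma~\ref{lem:relu} give $\|g_n\|_\cV\lesssim n^{3/(2d)}$. This completes the proof of \eqref{eq:direct} and \eqref{eq:inverse} for the basis $(g_n)$.

\subsection{Shrinking the Groups}

\paragraph{Step 1: Putting single ReLUs into the basis.}
The ReLU $r_j(x)=2^{j/2}\sigma(1-2^jx_1)$ has norm $\asymp1$ in $L^2(\Omega)$. On $\Omega$ it equals $2^{j/2}\eta(2^jx_1)$, where $\eta$ is a fixed compactly supported piecewise linear function with $\nu$ vanishing moments, obtained by changing $\sigma(1-t)$ for $t<0$. By Lemma~\ref{lem:rough} and \eqref{eq:equiv}, its coefficient sequence $c_j=a(r_j)$ satisfies
\begin{equation}\label{eq:caps}
\|c_j\|_{p,s}\lesssim2^{js}\qquad(-\tfrac14\le s\le s_1).
\end{equation}
Since $\|c_j\|_2\gtrsim1$ and $\|c_j\|_{p_0}\lesssim1$ with $p_0<2$, there is an index $n_j$ with $|c_j(n_j)|\gtrsim1$. Taking $s=\pm\frac14$ in \eqref{eq:caps} shows that $n_j\asymp2^{jd}$.

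From now on let $0\le s\le s_0$, and put $\delta=\min\{\frac14,s_1-s_0\}$. By the two endpoint cases of \eqref{eq:caps}, the part of $c_j$ at level $j'$ has $\ell^p_s$ norm $\lesssim2^{js}2^{-\delta|j-j'|}$.

Restrict $j$ to the positive multiples of a large integer $D$, so that the $n_j$ are distinct. Let $J$ be the set of these $n_j$. Define $Xe_{n_j}=c_j$, and $Xe_n=e_n$ for $n\notin J$. The decay just noted makes $X$ bounded on $\ell^p_s$. Its $J\times J$ block is a diagonal matrix with entries bounded away from zero, plus an operator of norm $\mathcal O(2^{-\delta D})$. Since $X$ is block triangular, it is invertible on each $\ell^p_s$ when $D$ is large.

Replacing each $g_{n_j}$ by $r_j$ therefore gives another Riesz basis, and its coefficients still satisfy \eqref{eq:equiv}.

\paragraph{Step 2: Forming blocks.}
List the remaining functions as $g_{n(1)},g_{n(2)},\dots$ in increasing order. Since $J$ is lacunary, $n(k)\asymp k$. Divide the ReLUs $r_j$ into consecutive batches of $2q-1$. The $k$th \emph{block} consists of $g=g_{n(k)}$ and the $k$th batch, whose members we call
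\[
y_1,\dots,y_q,\ z_1,\dots,z_{q-1}.
\]
Renumber the basis block by block. Every member of block $k$ has new index $\asymp k$ and old index $\gtrsim k$. Since $s\ge0$, the renumbered coefficients $a'(f)$ satisfy
\begin{equation}\label{eq:block}
\|a'(f)\|_{p,s}\lesssim\|\Phi^*f\|_{p,s}.
\end{equation}

\paragraph{Step 3: Linking the atoms.}
We use the familiar device of breaking a long sum into short relations by auxiliary variables. In each block, write $g=f_1+\dots+f_q$ as in \eqref{eq:atoms}. For a small $t>0$, the same in all blocks, keep $g$ and replace the other members by
\[
\tilde y_i=y_i-tf_i,\qquad\tilde z_i=z_i-t(f_1+\dots+f_i).
\]
In the coordinates $a'$, this change is an operator $I-tA$. The stability of the sequences $(f_{n,i})_n$, the relation $n(k)\asymp k$ and \eqref{eq:block} show that $A$ is bounded on each $\ell^p_s$. For small $t$, the new system is thus a Riesz basis whose coefficients satisfy \eqref{eq:block}.

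Finally, set $z_0=z_q=0$ and replace each block by the $2q$ functions
\begin{equation}\label{eq:final}
y_i-tf_i,\qquad z_i-z_{i-1}-y_i\qquad(i=1,\dots,q).
\end{equation}
With $\tilde z_0=0$ and $\tilde z_q=-tg$, these functions are exactly $\tilde y_i$ and $\tilde z_i-\tilde z_{i-1}-\tilde y_i$. They are therefore obtained from $\tilde y_1,\dots,\tilde y_q,\tilde z_1,\dots,\tilde z_{q-1},g$ by an invertible triangular matrix, which is the same in every block. Hence the functions \eqref{eq:final} form a Riesz basis whose coefficients satisfy \eqref{eq:block}.

A function of the first kind in \eqref{eq:final} has at most $M_d+1$ ReLUs, and one of the second kind has at most three. This proves Theorem~\ref{thm:main}(b). Combining \eqref{eq:block} with \eqref{eq:sob} and \eqref{eq:var} gives \eqref{eq:direct} for this basis, which completes the proof of Theorem~\ref{thm:rates}.\qed

\section{Proof of Corollary \ref{cor:pixels}}\label{app:pixels}

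Let $d=2$, so that an atom has at most four ReLUs. Take the atoms $f_{k,i}$ of \eqref{eq:atoms} with $k\le K=An^2$, where $A$ is a large integer chosen below. Let $\mathbf f$ be the vector of pixel values of a function $f$, and put $s=9/8$. Applying the rescaled embedding $H^s\subset L^\infty$ on each pixel and summing gives
\begin{equation}\label{eq:sample}
n^{-1}\|\mathbf f\|_2\lesssim\|f\|_{L^2}+n^{-s}\|f\|_{H^s}.
\end{equation}
By stability and \eqref{eq:sob}, a combination of our atoms with coefficients $a$ has $L^2$ norm $\lesssim\|a\|_2$ and $H^s$ norm $\lesssim K^{s/2}\|a\|_2$. Hence $\|B\|\lesssim A^{s/2}n$.

Given $y\in\R^{n^2}$, interpolate it by a sum $f$ of smooth bumps, one in each pixel. Then $\|f\|_{H^r}\lesssim n^{r-1}\|y\|_2$ for $0\le r\le2$. Truncate the expansion of $f$ in the basis $(g_k)$ after $K$ terms. By \eqref{eq:atoms}, the result is a combination of our atoms with coefficients $a$ satisfying $\|a\|_2\lesssim n^{-1}\|y\|_2$. Using \eqref{eq:sob} and \eqref{eq:equiv} with $r=5/4$, and applying \eqref{eq:sample} to the truncation error, we obtain
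\[
\|y-Ba\|_2\lesssim A^{(s-r)/2}\|y\|_2 .
\]
Fix $A$ so large that $\|y-Ba\|_2\le\frac12\|y\|_2$. Then $\|B^Ty\|_2\|a\|_2\ge\br{y,Ba}\ge\frac12\|y\|_2^2$, so $\|B^Ty\|_2\gtrsim n\|y\|_2$. This bounds $\kappa(BB^T)$ independently of $n$.

A gradient step on $\frac12\|y-Ba\|_2^2$ multiplies the residual by $I-BB^T/\|B\|^2$, which has norm $1-1/\kappa(BB^T)$. The bound on the number of steps follows.\qed

\end{document}
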